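# Learning without Recall on Every Strongly Connected Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—A Bayesian agent without recall interprets each action she observes as if it came from a single private signal. Rahimian and Jadbabaie showed that such agents fail to learn when actions are binary. They also fail when actions reveal beliefs, unless the network is a directed circle. We show that, for two states, changing only the action spaces and utilities removes these failures. On every strongly connected network there are decision problems, one for each agent, under which all agents learn almost surely and exponentially fast. Private signals may be binary and arbitrarily weak. We then ask what is possible when all agents face the same decision problem. If everyone observes at least two others, learning is never exponentially fast, and it is impossible with bounded signals. With symmetric unbounded signals, one decision problem gives learning in probability on all strongly connected networks other than directed circles.

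## I. INTRODUCTION & BACKGROUND

People who learn from one another rarely see raw evidence. They see ratings, votes and forecasts, which already reflect other ratings, votes and forecasts. Disentangling these sources by Bayes rule is computationally hard [2]. A natural shortcut is to treat every observed action as independent testimony. Eyster and Rabin [3] studied this shortcut for agents who act once. Rahimian and Jadbabaie [1] developed it for agents who interact repeatedly and keep receiving signals, under the name *Bayesian without Recall* (BWR).

The known consequences are mostly negative. In sequential models, naive agents herd on the wrong state with positive probability even when signals and actions are rich [3], [4]. Dasaratha and He [5] characterize the exceptional networks, on which no agent has lasting influence. With one signal per agent and binary actions, Mueller-Frank and Neri [6] find that learning on every network requires a highly asymmetric environment. In the BWR model, binary actions lead to threshold rules for which a false consensus is absorbing under the condition that makes consensus an equilibrium [1, Section III]. When actions reveal beliefs, old evidence is counted again and again, and the only strongly connected networks that learn are directed circles [1, Theorem 1], [7].

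Positive results on general networks have come from changing the inference. Agents may listen to one random neighbor at a time [8], attribute time-varying priors to their neighbors [9], or average log-beliefs where a BWR agent would add them [10], [11]. In averaging models, Arieli, Babichenko and Mueller-Frank [12] obtain learning in large networks by designing a randomized decision rule, and Amir et al. [13] use rounding to obtain robustness. To our knowledge, no action space was known under which the unmodified BWR rule learns on any strongly connected network other than a circle.

*A. Motivation & Contributions*

The question behind [1] is whether agents with so little memory can still learn. Its framework allows arbitrary action spaces and utilities, and it analyzes the coarsest and the finest choices. A platform cannot change how its users reason, but it does choose the scale on which they report. We therefore keep the inference rule fixed and ask what the scales between these two extremes can achieve.

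1. **Individual scales.** On every strongly connected network, suitable scales give almost sure, exponentially fast learning. The only assumption is that each agent's signal admits a threshold test that beats a coin toss in each state (Theorem 1).
2. **A universal scale.** For symmetric unbounded signals, a single scale gives learning in probability on every strongly connected network on which belief exchange fails. It is designed without any knowledge of the network (Theorem 2).
3. **The cost of a common scale.** If all degrees are at least two, a common scale never gives exponentially fast learning, and it gives no learning with bounded signals. For Gaussian signals, the convergence in Theorem 2 cannot be made almost sure (Theorem 3).

Learning without recall is thus not monotone in the richness of communication. For rational agents, rich actions prevent herding [14]. BWR agents fail at both extremes and can succeed in between.

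The role of unbounded signals in Theorems 2 and 3 parallels the dichotomy of Smith and Sørensen [15] for rational agents. The use of rare strong signals to correct a finite memory is due to Cover [16] and Hellman and Cover [17]. A gap between learning in probability and almost sure learning also appears in [18]. Benefits of giving different users different scales are found, in a model without social interaction, in [19].

*B. Brief Overview & Organization of Paper*

Section II writes the BWR rule for a general scale. Section III treats individual scales, Section IV treats common scales, and Section V concludes. The main text outlines the arguments, and Appendices A to D contain complete proofs.

## II. THE BWR MODEL WITH GENERAL ACTION SPACES

*A. Signals and Environment*

There are $n\ge2$ agents on a strongly connected digraph $\mathcal G$ without self-loops. Agent $i$ observes her neighbors $\mathcal N(i)$, and their number is her degree. The state is $\theta\in\{-1,+1\}$, with corresponding probability measures $\mathbb P_-$ and $\mathbb P_+$.

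In each round $t\ge0$ every agent receives a private signal. Given the state, signals are independent across agents and i.i.d. over time. No signal reveals the state. We identify a signal with its log-likelihood ratio $\lambda_{i,t}$ in favor of $+1$. Its law under $\mathbb P_+$ has density $e^{\lambda}$ with respect to its law under $\mathbb P_-$. Hence $\lambda_i$ is stochastically larger under $\mathbb P_+$, and

$$\mathbb P_+(\lambda_i\le -z)\le e^{-z},\qquad \mathbb P_-(\lambda_i> z)\le e^{-z}\,\mathbb P_+(\lambda_i> z).\tag{1}$$

Signals are *bounded* if every $\lambda_i$ is bounded, and *unbounded* if every $\lambda_i$ is unbounded above and below. They are *symmetric* if $\lambda_i$ has the same law under $\mathbb P_+$ as $-\lambda_i$ has under $\mathbb P_-$. Different agents may have different signal laws.

*B. Actions, Rewards and Scales*

Each agent has a prior with full support. Her *evidence* $y_{i,t}$ is her posterior log-odds minus her prior log-odds. A *scale* is a partition of $\mathbb R$ into intervals, called *cells*, which may be single points. An agent who uses a scale reveals the cell containing her evidence.

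The scales we construct come from ordinary decision problems with bounded utilities. Following Schervish [20], take a finite measure $\nu$ on $(0,1)$ and set

$$u(a,\theta)=\int_{(0,a]}\big(\mathbb 1\{\theta=+1\}-p\big)\,\nu(dp),\qquad a\in[0,1],$$

identifying actions that have the same payoffs. At belief $\mu$ the expected utility is $\int_{(0,a]}(\mu-p)\,\nu(dp)$, which is maximized at $a=\mu$.

If $\nu$ consists of summable atoms at a discrete set of thresholds, the action reveals which two thresholds enclose the belief. We break ties away from the prior. If $\nu$ is Lebesgue measure with some disjoint closed intervals removed, the action pools each of those intervals and reveals the belief elsewhere. A single atom at $1/2$ and the full Lebesgue measure give the two decision problems of [1]. Agents with a common prior and a common decision problem use a common scale.

*C. Memoryless Updates*

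A BWR agent applies the time-one Bayesian update in every round. When neighbor $j$ reveals a cell $C$, she concludes that $\lambda_j\in C$. This event has log-likelihood ratio

$$w_j(C)=\log\frac{\mathbb P_+(\lambda_j\in C)}{\mathbb P_-(\lambda_j\in C)}=\log\mathbb E_-\big[e^{\lambda_j}\,\big|\,\lambda_j\in C\big]\in C.\tag{2}$$

If $C$ has probability zero, we let $w_j(C)$ be the point of its closure nearest to $0$. The observer then credits $j$ with the least evidence that explains her action. We call $w_j(C)$ the *value* of the cell.

Let $Q_j(y)$ be the value of the cell of $j$ containing $y$, and call $x_{j,t}=Q_j(y_{j,t})$ her *report*. The BWR dynamics are

$$y_{i,t}=\lambda_{i,t}+\sum_{j\in\mathcal N(i)}x_{j,t-1},\qquad x_{i,t}=Q_i(y_{i,t}),\qquad x_{i,-1}=0.\tag{3}$$

We call $I_i(x)=\sum_{j\in\mathcal N(i)}x_j$ the *input* of $i$ at the profile $x$. Each $Q_i$ is nondecreasing, so (3) is monotone in the signals and in the initial profile. Profiles are compared coordinatewise.

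**Remark 1** (Cells of probability zero). With two cells, (3) is the threshold rule [1, Eq. (7)]. With singleton cells it is the log-linear rule [1, Eq. (10)], which is also applied to reports that no single signal could produce. Some such extension is needed for bounded signals, since otherwise beliefs would stay bounded. For signals with full support, such as Gaussian signals, our convention plays no role.

**Definition 1** (Learning). *The agents learn in probability, or almost surely, if $\theta y_{i,t}\to\infty$ in that sense under $\mathbb P_\theta$, for both states and all $i$. They learn exponentially fast if there are $c,C>0$ such that*

$$\mathbb P_\theta(\theta y_{i,t}\le ct)\le Ce^{-ct}\qquad\text{for all }\theta,i,t.$$

By the Borel–Cantelli lemma, exponentially fast learning implies almost sure learning, which is the notion used in [1].

## III. STAGGERED SCALES

**Assumption 1.** *For each agent $i$ there is a $\tau_i$ with $\mathbb P_+(\lambda_i>\tau_i)>1/2$ and $\mathbb P_-(\lambda_i<\tau_i)>1/2$.*

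This holds for any binary signal that is correct with probability above $1/2$ in each state. It also holds whenever $\lambda_i$ has no atoms: choose $\tau_i$ to make the two probabilities equal.

**Theorem 1** (Learning on Every Network). *For every strongly connected network, all priors, and all signals satisfying Assumption 1, there are action spaces and bounded utilities under which BWR agents learn exponentially fast.*

**Example 1** (Three Agents with Binary Signals). Three agents observe one another, and each signal is correct with probability $p>1/2$. Consider a range of large evidence that lies inside one cell of agent 3, so that her report is a large constant $F$. In this range give agent 1 the thresholds $v,v+2F,\dots$ and agent 2 the thresholds $v+F,v+3F,\dots$.

When one of these two reports $u$, the other has evidence $u+F+\lambda$. She reports $u+F$ if her signal is positive and $u-F$ if it is negative. The report passed between them is therefore a random walk that drifts toward the truth. Rounding has offset the repeated counting of agent 3.

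The difficulty is that agent 3 must eventually raise her report too, because in a general network others depend on her. Such a jump could make the current level of confidence self-sustaining, whether it is right or wrong.

**Proof outline:** We generate the thresholds by a Gauss–Seidel iteration of the adjacency matrix. Agents are visited one at a time, and each is given a new threshold close to her current input. This produces an increasing chain of profiles indexed by $\mathbb Z$. No agent observes herself, so crossing a threshold does not change her own input, and a contrary signal can take her back. The chain can thus be traversed in both directions, and no false consensus is a trap.

Most visits are devoted to one shortest circle. In those parts of the chain the reports follow random walks as in Example 1, and their drift outweighs the rest of the chain. Since the value of a cell depends on both of its endpoints, the thresholds are obtained as a fixed point. The details are in Appendices A and B. □

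**Remark 2** (Scope). These scales depend on the network and on the signal laws. We do not claim that $c$ is close to the rate of a central observer, or that beliefs are calibrated.

## IV. COMMON SCALES

*A. A Scale That Does Not Depend on the Network*

For unbounded signals and $z\ge0$, define

$$\Lambda(z)=\max_i\ \log\frac1{\mathbb P_-(\lambda_i\ge z)}.$$

This function is finite and nondecreasing, and $\Lambda(z)\ge z$. Choose $1\le\zeta_1<\zeta_2<\cdots$ tending to infinity so quickly that

$$\Lambda\big(C\Lambda(\zeta_m)\big)=o(\zeta_{m+1})\quad\text{for every constant }C.\tag{4}$$

The *sparse scale* has the cells $\pm[\zeta_{2k},\zeta_{2k+1}]$ for $k\ge1$, and singleton cells elsewhere.

A sequence satisfying (4) always exists. The choice $\zeta_m=2^{m!}$ works whenever $\Lambda$ grows at most polynomially. That one scale therefore covers Gaussian signals of all precisions.

**Theorem 2** (A Universal Scale). *Suppose that signals are symmetric and unbounded, and that all agents use a sparse scale satisfying (4). Then they learn in probability on every strongly connected network that is not a directed circle.*

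Directed circles already learn by exchanging beliefs.

**Proof outline:** Repeated counting carries reports up to the next pooled interval, where they wait for a long time. To analyze the wait, we compare $\mathbb P_+$ with an artificial law under which signals are unbiased. Under that law, symmetry and positive correlation show that the positive consensus is not too rare, even if the network can split into opposing camps.

A serious departure from that consensus requires a very negative signal. Such signals are exponentially less likely under $\mathbb P_+$ than under the artificial law, so under $\mathbb P_+$ the network is almost always close to the correct consensus. A still larger signal eventually moves it to the next pooled interval, and this move is in the right direction except with summable probability. See Appendix C. □

*B. What a Common Scale Cannot Do*

The waiting times in Theorem 2 are extremely long. The next result shows that some loss relative to Theorem 1 is unavoidable.

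**Theorem 3** (Limits of a Common Scale). *Suppose that all agents use the same scale and have degree at least two.*

1. *If signals are bounded, the agents do not learn in probability.*
2. *Whatever the signals, they do not learn exponentially fast.*
3. *If $\lambda_i$ is Gaussian with mean $\theta\sigma^2/2$ and variance $\sigma^2$, no scale gives almost sure learning on all complete networks.*

For identically distributed symmetric signals and degrees at least two, it follows that some common scale gives learning in probability if and only if signals are unbounded.

## V. CONCLUSIONS

Agents who count the same evidence repeatedly can still learn on any strongly connected network, provided that their actions discard the right amount of information. With staggered scales, weak signals remain decisive at every level of confidence and learning is exponentially fast. With a common scale, weak signals cannot overturn a confident consensus, and learning must rely on rare strong ones.

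Our proofs use monotonicity, which is special to two states, and they assume that every agent has an informative signal. We leave open the case of more states, in particular when no single agent can identify the truth. We also leave open the best exponent attainable in Theorem 1.

## APPENDIX A
## CONSTRUCTION OF THE STAGGERED SCALES

Assume that $\mathcal G$ is not a directed circle, and let $c_1\to\dots\to c_\ell\to c_1$ be a shortest directed circle in it. Each agent on it observes exactly one other agent on it, her *predecessor*. The remaining agents are *outsiders*. There is at least one, and by strong connectivity some outsider $o$ is observed by a circle agent.

Let $V_1,\dots,V_D$ be the sets of outsiders at distances $1,\dots,D$ from the circle, measured in the direction in which information flows. Each agent in $V_d$ has a neighbor at distance $d-1$, which we fix and call her *parent*.

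We describe the positive thresholds. The negative ones are their counterparts in the *mirrored problem*, in which signs are reversed and the states are exchanged. All constants are chosen to suit both problems.

*The schedule.* Listing each $V_d$ in any order, define the words

$$U_0=c_1\cdots c_\ell,\qquad U_d=U_{d-1}U_{d-1}\,V_d\,U_{d-1}U_{d-1}.$$

We call $U_0$ a *lap*. A *stage* consists of $U_D$ followed by a *run* of $N$ laps, where the even number $N$ will be fixed in Appendix B. The schedule $i_1,i_2,\dots$ repeats this stage forever. It serves only to define thresholds, and the agents still update simultaneously.

We call $k$ a *move* of agent $i_k$, and write $k^-$ and $k^+$ for her previous and next moves. The schedule has the following property.

(P) Each move of an outsider is preceded by two moves of her parent and followed by two moves of her parent, within the same copy of $U_D$ and with no other move of hers in between.

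*The offsets.* Let $l_i<0<u_i$ be the essential infimum and supremum of $\lambda_i$, so that $\tau_i\in(l_i,u_i)$. Fix $\delta>0$ with $2\delta<\min_i\min(u_i,-l_i)$.

Put $\sigma^+_{c_1}=\delta$. For $i\ne c_1$, put $\sigma_i^+=u_i-\delta/2$ if $u_i$ is finite, and let $\sigma_i^+\ge\delta$ be large otherwise. Define $\sigma_i^-<0$ by mirroring. For $i\neq c_1$, the interval $(\sigma_i^--\delta,\sigma_i^++\delta)$ can be given probability arbitrarily close to one in both states. So we may arrange that

$$|w_i(C)|\le\frac{\delta}{4n}\quad\text{for } i\ne c_1\text{ and every interval } C\supseteq(\sigma_i^--\delta,\sigma_i^++\delta).\tag{5}$$

Choose $l_i<g_i<0<h_i<u_i$ such that $(g_i,h_i)$ contains $\tau_i$ and $[\sigma_i^--\delta/4,\sigma_i^++\delta/4]$. The signals of a round are *high* if $\lambda_i\ge h_i$ for all $i$. This has positive probability.

On the circle, put $s_i=\tau_i$ for $i\in\{c_1,c_2\}$ and $s_i=-K$ otherwise. By Assumption 1 we can take $K>\max_i\max(h_i,-g_i)$ so large that

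$$\sum_{i\text{ on the circle}}\mathbb P_+(\lambda_i<s_i)<1<\sum_{i\text{ on the circle}}\mathbb P_-(\lambda_i<s_i).\tag{6}$$

Let $S$ bound all $|\sigma_i^\pm|$ and $|s_i|$, and choose $m_1$ with $\delta m_1\ge\ell S+2K$. A move is *late* if it comes after the first $m_1$ stages. The *offset* of move $k$ is $\eta_k=s_{i_k}$ for a late move of a circle agent, and $\eta_k=\sigma^+_{i_k}$ for every other move.

**Lemma 1** (Thresholds). *There are numbers $b_k\ge\delta$ such that, with $\omega_k=w_{i_k}([b_k,b_{k^+}))$,*

$$b_k=\eta_k+\sum_{j\in\mathcal N(i_k)}v_j(k).\tag{7}$$

*Here $v_j(k)=\omega_p$ for the last move $p<k$ of agent $j$, and $v_j(k)=0$ if there is none. Moreover, $b_k-b_{k^-}$ is positive and tends to infinity, and $\omega_k-\omega_{k^-}\ge2K$ for late moves of circle agents.*

*Proof.* For $b>0$, set $w_j([b,b'))=b$ also when $b'\le b$. This function is nondecreasing in $(b,b')$. To see this, let $C=[b,b')$ and $\tilde C=[\tilde b,\tilde b')$ with $b\le\tilde b$ and $b'\le\tilde b'$.

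- If $C$ is null, then $w_j(C)=b\le w_j(\tilde C)$.
- If only $\tilde C$ is null, then the mass of $C$ lies below $\tilde b=w_j(\tilde C)$.
- If neither is null, the conditional expectation in (2) is nondecreasing in each endpoint.

Let $R_k$ be the right side of (7). Define $\bar b_k=S+\sum_j w_j([\bar b_p,\infty))$ recursively, summing over the same pairs $(j,p)$ as in (7). These numbers are finite. The map $(b_k)\mapsto(\max(\delta,R_k))$ is a monotone map of the complete lattice $\prod_k[\delta,\bar b_k]$ into itself. By Tarski's theorem [21], every such map has a fixed point. Fix one, and note that $\omega_k\ge b_k\ge R_k$.

We show by induction on $k$ that $R_k\ge\delta$, which gives (7), and that $b_k>b_{k^-}$. The latter implies $\omega_{k^-}<b_k\le\omega_k$.

For a first move, and for any move of an outsider, $R_k\ge\eta_k\ge\delta$. An outsider always has the same offset. Between two of her moves no neighbor's value decreases and her parent's value increases, so $b_k>b_{k^-}$.

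For a subsequent move of a circle agent, follow the $\ell$ circle moves in $(k^-,k]$. Each threshold is at least its offset plus the value assigned at the preceding circle move, and one of these movers also observes $o$. Thus

$$R_k\ge\omega_{k^-}+(\text{sum of these }\ell\text{ offsets})+F_k,\tag{8}$$

where $F_k\ge0$ is the value of $o$ at that move. If $k$ is not late, this gives $R_k\ge\omega_{k^-}+\delta$. An outsider's threshold exceeds her parent's current value, so by (P) all thresholds assigned in stage $m_1$ are at least $\delta m_1$. For late $k$ we therefore have $F_k\ge\delta m_1$, and (8) gives $R_k\ge\omega_{k^-}+2K$. This completes the induction.

The circle thresholds tend to infinity, and hence so do all the others. Then $F_k\to\infty$, and (8) shows that the cell lengths of circle agents tend to infinity. Two consecutive moves $p,p^+$ of an agent raise her value by

$$\omega_{p^+}-\omega_{p^-}\ge b_{p^+}-b_p.\tag{9}$$

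By (P), (7) and induction on $d$, the cell lengths of agents in $V_d$ tend to infinity as well. □

*The scales.* Agent $i$ has the cells $[b_k,b_{k^+})$ with $i_k=i$, their mirrored counterparts, and the remaining open *middle cell* around zero. The first threshold of an agent $i\ne c_1$ is at least $\sigma_i^++\delta$, since her parent or predecessor has already moved. So (5) applies to her middle cell.

Call the late moves of $c_3,\dots,c_\ell$ *forced*. A *step* consists of one unforced move together with any forced moves that immediately follow it. Let $z^0$ be the profile of values of the middle cells. For $k\geq1$, let $z^k$ be the profile after $k$ steps, each mover passing to her next cell. Define $z^{-k}$ by mirroring.

**Lemma 2** (No Traps). *Let $k\in\mathbb Z$. High signals preserve the inequality $x\ge z^k$. Starting from $x\geq z^k$, any $n$ consecutive rounds of high signals give $x\ge z^{k+1}$.*

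*Proof.* Each threshold $b$ of an agent $i$ separates her cells in $z^k$ and $z^{k+1}$ for exactly one $k$.

Suppose that $b$ belongs to an unforced move. No neighbor of $i$ moves in that step, so $I_i(z^k)=I_i(z^{k+1})$. Equation (7) omits only the middle values of neighbors who have not yet moved, and $c_1$ is never among them. By (5), $b-I_i(z^k)$ is within $\delta/4$ of the offset, and equals it after the first stage. Hence $b-I_i(z^k)<h_i$.

Suppose that $b$ belongs to a forced move. The only neighbor of $i$ who moves in that step is her predecessor, whose value changes by at least $2K$. On either side of zero, $I_i(z^k)\le b-K$ and $I_i(z^{k+1})\ge b+K$.

In both cases, $x\ge z^{k+1}$ and a high signal put her evidence above $b$. Applied to the lower threshold of each agent's current cell, this proves preservation. From $x\ge z^k$, the unforced mover of the step between $z^k$ and $z^{k+1}$ crosses her threshold in the first round. Each forced mover crosses within one round of her predecessor. □

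Within a positive run, let $Y^r$ be the profile after $r$ laps, for $0\le r\le N$. A circle agent is on *rung* $r$ if she has her value in $Y^r$. Her adjacent cells are rungs $-1$ and $N+1$. Outsiders have the same value in every $Y^r$.

**Lemma 3** (Dynamics in a Run). *Fix $R>0$. The following holds in every sufficiently distant positive run. Let $x$ be a profile of cell values with $Y^0\le x\le Y^N$, and let all signals lie in $[-R,R]$. Then each outsider keeps her report, and a circle agent $i$ whose predecessor is on rung $r$ moves to rung*

$$r+\mathbb 1\{i=c_1\}-\mathbb 1\{\lambda_i<s_i\}.\tag{10}$$

*Proof.* By (P), (7) and (9), an outsider's input lies inside her current cell, at a distance from both endpoints that tends to infinity with the run. So she stays in that cell.

The word $U_D$ begins and ends with a lap. By (7), the input of the circle agent is therefore exactly $b-s_i$, where $b$ is the lower threshold of her rung $r+\mathbb 1\{i=c_1\}$. Her evidence is $b+\lambda_i-s_i$, and the cells adjacent to $b$ eventually have length greater than $R+S$. □

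## APPENDIX B
## PROOF OF THEOREM 1: LEARNING ON EVERY NETWORK

If $\mathcal G$ is a directed circle, use singleton cells as in [1]. Then $y_{i,t}$ is a sum of $t+1$ independent signals. Since $\mathbb E_\theta e^{-\theta\lambda_j/2}<1$, Markov's inequality proves the claim.

Otherwise use the scales of Appendix A. We work under $\mathbb P_+$, since the argument under $\mathbb P_-$ is its mirror image.

By (10), the rungs in a run are carried around the circle by $\ell$ tokens. The tokens use disjoint sets of signals. Each performs a walk with independent increments in $\{-1,0,1\}$, whose mean over a lap is positive by (6). The same holds in negative runs if we number their rungs and profiles $Y^r$ in increasing order. This follows from Lemma 3 and the second inequality in (6), applied to the mirrored problem.

Index all runs in increasing order by $m\in\mathbb Z$. Let $Z^m$ be the profile $Y^{N/2}$ of run $m$, and put

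$$M_t=\max\{m:x_t\ge Z^m\}.$$

Write $\lambda^-=\max(-\lambda,0)$. There is a constant $C_0$ such that

$$M_{t+1}\ge M_t-C_0-\sum_i\lambda^-_{i,t+1}.\tag{11}$$

Indeed, if $x_t\ge Z^m$, Lemma 2 shows that the next evidence of agent $i$ is at most $h_i+\lambda^-_{i,t+1}$ below her cell in $Z^m$. All but finitely many cells have length at least one, and every agent changes cell between consecutive profiles $Z^m$.

**Lemma 4** (Drift). *If $N$ is large, there are $T$, $m_0$, $\alpha\in(0,1/2]$ and $\beta\in(0,1)$ with the following property. For the dynamics started from $x_0=Z^m$, the function $\varphi(m)=\mathbb E_+e^{-\alpha(M_T-m)}$ is bounded, and $\varphi(m)\le\beta$ for $|m|>m_0$.*

*Proof.* Let $W_{u,v}$ be the sum of a token's increments over the rounds in $(u,v]$. Hoeffding's inequality gives constants, independent of $N$, such that for $r\ge0$,

$$\mathbb P_+(W_{u,v}\le-r)\le Ce^{-c(r+v-u)},\qquad \mathbb P_+(W_{u,v}<N)\le e^{-cN}\ \text{ if }v-u\ge T_1:=C_1N.$$

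The walk capped at rung $N$ is $\xi_v=\min\{\xi_0+W_{0,v},\,N+\min_{u\le v}W_{u,v}\}$. Union bounds now give $c'>0$ and $r_0$, independent of $N$, for which the following hold when $N$ is large.

(a) Started from $N/2$, all capped tokens stay nonnegative until time $3T_1$ and are at least $N/2$ throughout $[T_1,3T_1]$, except with probability $e^{-c'N}$.

(b) Started from $N/2$, with probability at least $1/2$ they all stay nonnegative until $T_1$ and are then at least $N-r_0$.

(c) Started from $r_0$, with probability at least $1/2$ they all stay nonnegative until $T_1$ and are then at least $N/2$.

Put $T_2=n(|U_D|+2\ell r_0)$. By Lemma 2, $T_2$ rounds of high signals lead from $Y^{N-r_0}$ in a distant run to at least $Y^{r_0}$ in the next run. Set $T=2T_1+T_2$, which is at most $3T_1$ for large $N$.

Let $E_1$ be the event in (a). Let $E_2$ be the event that (b) occurs in the first $T_1$ rounds, the next $T_2$ rounds are high, and (c) occurs in the last $T_1$ rounds. These events depend only on the signals and on the side of zero. Also $\mathbb P_+(E_2)\ge c_0$, where $c_0>0$ does not depend on $N$.

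Fix the signals of these $T$ rounds and let $m$ tend to $+\infty$ or to $-\infty$, so that Lemma 3 eventually applies. Capping the reports at $Y^N$ only lowers the process. Hence, for large $|m|$, we have $M_T\ge m$ on $E_1$ and $M_T\ge m+1$ on $E_2$. In any case $M_T\ge m-T$, since one round takes $Z^m$ to at least $Y^{N/2-1}\ge Z^{m-1}$.

Let $\alpha=\min\{1/2,\,c'/(6C_1)\}$. By (1) and (11), the variables $e^{-\alpha(M_T-m)}$ are dominated by one integrable variable. So $\varphi$ is bounded, and the reverse Fatou lemma gives

$$\limsup_{|m|\to\infty}\varphi(m)\le1-c_0(1-e^{-\alpha})+e^{-c'N+\alpha T}.$$

The last term is at most $e^{-c'N/2}$, so the right side is below one for large $N$. □

Fix such an $N$, and sample the process at the times $t_0+rT$, where $0\le t_0<T$. By monotonicity, the bounds of Lemma 4 hold conditionally on the past at each sampled time.

Let $V$ be the number of samples with $|M|\le m_0$. We claim that $V$ has a geometric tail. From any such sample, a bounded number of high rounds leads to a sample with $M>m_0$, by Lemma 2. From there the sampled values of $e^{-\alpha M}$ form a supermartingale until $M\le m_0$. The probability of ever returning is thus at most $e^{-\alpha}$, which proves the claim.

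Let $V_r$ count these samples before the $r$-th, and put $\Gamma=\max(1,\sup\varphi/\beta)$. Then $e^{-\alpha M_{t_0+rT}}\beta^{-r}\Gamma^{-V_r}$ is a supermartingale, and its initial mean is finite by (1) and (11). Therefore

$$\mathbb P_+(M_{t_0+rT}\le\varepsilon r)\le\mathbb P_+(V>\varepsilon r)+C\,(\beta e^{\alpha\varepsilon}\Gamma^{\varepsilon})^r.$$

For small $\varepsilon$, both terms decay exponentially in $r$. Finally, when $M_t$ is large, $y_{i,t}$ is at least the lower threshold of agent $i$'s cell in $Z^{M_t}$. That threshold is at least $M_t$, because cell lengths tend to infinity. □

## APPENDIX C
## PROOF OF THEOREM 2: A UNIVERSAL SCALE

The notation of this appendix is independent of the preceding two. By symmetry, it suffices to work under $\mathbb P_+$.

*Preliminaries.* If $\mathcal G$ has period $p$, the pairs $(i,t)$ split into $p$ families that do not interact in (3). Each family occupies one cyclic class of agents at a time. We fix one family, and "all agents" at time $t$ means those in it. There is an $L$ such that each agent at time $t$ reaches all agents at time $t+L$ by walks of length $L$.

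Put $d(i)=0$ if $i$ has degree at least two, and $d(i)=d(j)+1$ if $j$ is her only neighbor. No circle consists entirely of agents of degree one, since it would be all of $\mathcal G$. Hence $d(i)<n$.

For large $k$, write

$$A=\zeta_{2k-1},\quad a=\zeta_{2k},\quad B=\zeta_{2k+1},\quad a'=\zeta_{2k+2},\quad r=\frac a{4n},\quad\varepsilon_k=e^{-r/2}.$$

Each of $A,a,B$ is negligible compared with the next term of the sequence, and $\sum_k\varepsilon_k<\infty$. Define

$$H_k=\{x:\ x_i\ge a-d(i)r\text{ for all }i\}.$$

The *capped dynamics* are (3) with the evidence truncated to $[-B,B]$ before $Q_i$ is applied. Their largest profile, called the *top*, has coordinates $\bar w_i=w_i([a,B])$. These satisfy $a\le\bar w_i\le w_i([a,\infty))\le\Lambda(a)$. Evidence $y>A$ gives a capped report of at least $\min(y,a)$, and evidence $y\ge a$ gives exactly $\bar w_i$.

Call a signal below $-r$ a *shock*. From $H_k$, in a round without shocks, an agent of degree at least two has evidence at least $3a/2-r\ge a$. Induction on $d(i)$ gives three facts about the capped dynamics.

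- Without shocks, $H_k$ is preserved.
- Two copies started in $H_k$ and driven by the same signals agree after $n$ rounds without shocks.
- From $H_k$, any $n$ rounds of nonnegative signals lead to the top.

**Lemma 5** (Stability of the Correct Consensus). *For large $k$, the capped dynamics started anywhere in $H_k$ satisfy $\mathbb P_+(x_t\notin H_k)\le\varepsilon_k$ for all $t$.*

*Proof.* Under $\mathbb P_0$, let all signals be independent, each having the average of its two laws. These laws are symmetric about zero and lie stochastically between those under $\mathbb P_-$ and $\mathbb P_+$. Extend the signals to negative times.

Start a copy from the zero profile. Each agent's evidence is an odd nondecreasing function of the signals, so it is nonnegative with probability at least $1/2$. By Harris's inequality [22], increasing events of independent variables are positively correlated. At any given time, all reports are therefore nonnegative with probability at least $2^{-n}$.

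One further round with all signals at least $2A$ makes all reports at least $2A$. After that, every $n$ rounds of nonnegative signals double this lower bound, until the top is reached. So a copy started sufficiently far in the past is at the top at each time $s\ge0$ with probability at least $1/\kappa$, where

$$\kappa=2^{n}\,e^{n\Lambda(2A)}\,2^{n^2\lceil\log_2a\rceil}=e^{o(a)}.$$

The last equality uses (4).

Let $x^s$ be the copy started from the top at time $s$. All copies use the same signals, as in monotone coupling from the past [23]. Let $D_s$ be the event that $x^s$ is not at the top at any time in $(s,t]$. Decomposing according to the last visit to the top of the copy started in the far past gives

$$\sum_{s=0}^{t-1}\mathbb P_0(D_s)\le\kappa.\tag{12}$$

Suppose that $x^0_t\notin H_k$. Since $x^t_t\in H_k$, there is an $s<t$ with $x^s_t\notin H_k$ and $x^{s+1}_t\in H_k$. Then $D_s$ holds, because $x^s\le x^{s+1}$ and the two copies would merge if $x^s$ visited the top. There is also a shock in $(s,s+n+1]$. Otherwise $x^s$ would stay in $H_k$ until it merged with $x^{s+1}$.

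The event $D_s$ is decreasing in the signals. For any one signal $\lambda_{i,u}$, it follows that

$$\mathbb P_+(D_s,\ \lambda_{i,u}<-r)\le2e^{-r}\,\mathbb P_0(D_s).$$

Here we use stochastic domination for all other signals, and the density $2e^\lambda/(1+e^\lambda)\le2e^{-r}$ for this one. Summing and using (12) gives $\mathbb P_+(x^0_t\notin H_k)\le2n(n+1)\kappa e^{-r}$.

A copy started elsewhere in $H_k$ stays there until it merges with $x^0$, unless a shock occurs in the first $n$ rounds. This adds at most $n^2e^{-r}$. The total is at most $\varepsilon_k$ for large $k$. □

Say that a capped copy *crashes* when some agent's evidence in it falls below $-B$. If the true process starts above a capped copy, it stays above that copy until the first crash. Put

$$q=\max_i\ \mathbb P_+\big(\lambda_i>B-I_i(\bar w)\big)>0.$$

For large $k$ we have $I_i(\bar w)\le n\Lambda(a)\le B/2$. A crash at $i$ requires $\lambda_i<-(B-I_i(\bar w))$. By symmetry and (1), its conditional probability in any round satisfies

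$$\mathbb P_+(\text{crash}\mid\text{past})\le ne^{-B/2}q.\tag{13}$$

*Step 1: Reaching $H_k$.* Run a capped copy from the initial zero profile. In any round it jumps to the top if all signals are at least $(n+1)\Lambda(a)$. By (4), this has probability at least $\exp(-n\Lambda((n+1)\Lambda(a)))=e^{-o(B)}$. Comparing with (13), the probability that the true process ever enters $H_k$ tends to one as $k\to\infty$.

*Step 2: Leaving the pooled interval upward.* Suppose that the true profile $x$ is in $H_k$ at a stopping time, and start a capped copy from $\min(x,\bar w)$. Divide the subsequent rounds into windows of length $L'=2n+p+L$, and let $i^*$ attain the maximum defining $q$.

Call a window a *launch* if the capped copy begins it in $H_k$ and its signals are as follows. At the first time after its first $n$ rounds at which $i^*$ belongs to the family, her signal exceeds $B-I_{i^*}(\bar w)$. All other signals in the window are nonnegative. A window that begins in $H_k$ is a launch with conditional probability at least $cq$, where $c=2^{-nL'}$.

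If no crash precedes a launch, then $i^*$ has true evidence above $B$ during it. For $y>B$ we have $Q_i(y)\ge\min(y,a')$. All true reports therefore exceed $B$ after $L$ more rounds, and they are at least $2B$ at the end of the window.

Consider the first $J=\lceil B/q\rceil$ windows.

- By (13), a crash occurs in them with probability at most $nL'(B+1)e^{-B/2}$.
- By Lemma 5 and Markov's inequality, fewer than $J/2$ of them begin in $H_k$ with probability at most $2\varepsilon_k$.
- The probability that at least $J/2$ begin in $H_k$ and none is a launch is at most $(1-cq)^{J/2}\le e^{-cB/2}$.

So a launch occurs before any crash, except with probability $O(\varepsilon_k)$.

*Step 3: Climbing to $H_{k+1}$.* Suppose that all true reports are at least $z$, where $2B\le z\le a'$, and that the signals of the next $n$ rounds are at least $-z/(8n)$. During these rounds all reports stay at least $7z/8>B$, and agents of degree at least two have evidence at least $13z/8$. At the end,

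$$x_i\ge\min(13z/8,\,a')-d(i)\,\frac z{8n}\quad\text{for all }i.$$

If $13z/8\ge a'$, this profile lies in $H_{k+1}$. Otherwise all reports are at least $3z/2$, and we repeat the argument. Starting from $z=2B$, inequality (1) bounds the total probability of failure by

$$n^2\sum_{j\ge0}\exp\Big(-\frac{(3/2)^jB}{4n}\Big)=O(\varepsilon_k).$$

*Conclusion.* Fix a large $k_0$. Let epoch $k_0$ begin when the true process first enters $H_{k_0}$. Let epoch $k+1$ begin when Steps 2 and 3 have been completed in epoch $k$. The probability that some epoch begins and is not completed in this way is $O(\sum_{k\ge k_0}\varepsilon_k)$.

Outside that event, any time $t$ after the start of epoch $k_0$ belongs to some epoch $k$. If it falls in Step 3, all reports exceed $B$. If it falls in Step 2, the true profile is above the capped copy of that epoch. By Lemma 5, conditionally on the start of the epoch, that copy is outside $H_k$ at time $t$ with probability at most $\varepsilon_k$. A profile in $H_k$ implies that every agent has evidence at least $3a/4$. Hence

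$$\limsup_{t\to\infty}\mathbb P_+\Big(\min_iy_{i,t}<\tfrac34\zeta_{2k_0}\Big)\le\mathbb P_+(H_{k_0}\text{ is never entered})+O\Big(\sum_{k\ge k_0}\varepsilon_k\Big).$$

By Step 1, the right side tends to zero as $k_0\to\infty$. Applying this to each of the $p$ families proves the theorem. □

## APPENDIX D
## PROOF OF THEOREM 3: LIMITS OF A COMMON SCALE

We may assume that no cell is unbounded above. Otherwise reports are bounded above, and learning fails under $\mathbb P_+$.

*Parts 1 and 2.* Suppose that the agents learn in probability, and fix $R>0$. There is an upper half-line $U$ that is a union of cells and has infimum $b>R$. At some time $t_0$, all agents have evidence in $U$ with positive $\mathbb P_+$-probability. The same holds under $\mathbb P_-$, since the two laws are equivalent on finitely many signals.

When all agents have evidence in $U$, all reports are at least $b$. If the next signals are at least $-R$, the next evidence is at least $2b-R>b$, so it lies in $U$ again. Thus, for some $c_R>0$ and all $t\ge t_0$,

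$$\mathbb P_-(y_{i,t}>0)\ge c_R\Big(\prod_j\mathbb P_-(\lambda_j\ge-R)\Big)^{t}.$$

For bounded signals the product equals one when $R$ is large, which contradicts learning. In general it tends to one as $R\to\infty$, which rules out exponential decay.

*Part 3.* Suppose first that, for all large $y$, the cell containing $y$ has infimum at least $y/10$. Consider the complete network on 31 agents. If all evidence is at least a large $z$ and all signals are at least $-z$, then the next evidence is at least $2z$. The Gaussian probabilities $\mathbb P_-(\lambda<-2^jz)$ are summable, so this doubling continues forever with positive $\mathbb P_-$-probability. Learning fails.

Otherwise there are cells with arbitrarily large infimum $b$ and supremum at least $10b$. The Gaussian tail estimate gives $w([b,\infty))-b\to0$, so such a cell has value at most $b+1$ for large $b$. Consider the complete network on three agents under $\mathbb P_+$.

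While nobody is above that cell, inputs are at most $2b+2$. In each such round, agent 1 has negative evidence with probability at least $\mathbb P_+(\lambda<-2b-2)$. Somebody passes above the cell with probability at most $3\,\mathbb P_+(\lambda\ge8b-2)$. The ratio of the second bound to the first tends to zero as $b\to\infty$.

Conditioning on the profile at any time and letting $b\to\infty$ shows that agent 1 almost surely has negative evidence at a later time. This therefore happens infinitely often, and almost sure learning fails. □
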